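\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathbb{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title[The running time of Backtracking New Q-Newton's method]{The running time of Backtracking New Q-Newton's method: polynomial with redrawn parameters, exponential with fixed ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Backtracking New Q-Newton's method is known to find a root of a complex polynomial from almost every initial point. We study how long this takes. The method has regularisation parameters, which are either chosen once or, in a variant used so far only in experiments, redrawn at every iteration. We prove that with a suitable law the redrawn variant runs in polynomial time. For every polynomial of degree $d$ with roots in the unit disc, it comes within $\epsilon$ of a root in $O(d^2\log^4(d/\epsilon\Delta\eta))$ iterations with probability at least $1-\eta$, where $\Delta$ is the separation of the distinct zeros of $PP'$. Multiple roots and degenerate saddle points are allowed. In contrast, if the parameters are chosen once, the expected number of iterations can be exponential in the length of the input, already in degree $85$.
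\end{abstract}

\maketitle

\section{Introduction}

Let $P$ be a polynomial of degree $d\geq 2$ in one complex variable. Newton's method $z_{n+1}=z_n-P(z_n)/P'(z_n)$ is very fast near a simple root, but it can have attracting cycles, and then it fails on an open set of initial points. McMullen \cite{mcmullen} showed that for $d\geq 4$ no purely iterative complex rational algorithm is generally convergent.

Several remedies are known. One can allow complex conjugation, as Shub and Smale did \cite{shub-smale}, or multiply the Newton step by a random complex number, as Sumi did \cite{sumi}. Polynomial bounds on the number of iterations are available for path lifting methods \cite{smale, kms}. They are also available for Newton's method itself, along the best orbits from a specially designed set of initial points \cite{hss, schleicher}.

Another remedy is to apply a general purpose optimization method to $f=|P|^2/2$. Truong \cite{truong} proposed Backtracking New Q-Newton's method (BNQN), which builds on \cite{truong-etal}. It adds a multiple $\delta_j\|\nabla f\|^{\tau}$ of the identity to the Hessian, replaces the eigenvalues by their absolute values, and performs Armijo's line search \cite{armijo}. From almost every initial point it converges to a root of $P$. This was shown for generic polynomials in \cite{truong-etal} (see also \cite[Section 3.2]{truong}), and without genericity by Forn\ae ss, Hu and Truong \cite{fht}. Its basins of attraction are studied in \cite{fhtw1, fhtw2}.

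These results do not say whether BNQN is a good algorithm in the sense of complexity theory. To our knowledge, no bound in terms of the degree and the size of $P$ has been published for it. For the related descent method of Kalantari \cite{kalantari}, the known general bound is $O(\epsilon^{-2})$ steps to reach $|PP'|\leq\epsilon$, with a constant depending on $P$, and the point reached may be near a saddle point of $f$. Saddle points are a real obstacle. An orbit which leaves one of them slowly is pressed against its unstable curve, and may therefore be aimed very accurately at the next. In this way gradient descent can need time exponential in the number of saddle points \cite{du-etal}. The usual cure, also for Newton type methods \cite{pmr}, is to add noise to the iterates in all directions.

We show that BNQN needs no such noise. In \cite[Remark 4.1(2)]{truong} it is reported that drawing a new $\delta$ at every iteration works at least as well in experiments as fixing the parameters at the start. We call this variant {\bf Redrawn BNQN}. We take $\tau=1$, as in those experiments, and we draw $\delta$ from a log-uniform law which depends only on $d$ and on the required accuracy (see Section 2). Write $\D(z,r)$ for the open disc of centre $z$ and radius $r$, and put
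$$N_\epsilon=\min\{n:\ z_n\text{ is at distance less than }\epsilon\text{ from a root of }P\}.$$

\begin{theorem}\label{Theorem1}
Fix the initial step size $0<\gamma_0<1$ of the line search. There is a constant $C=C(\gamma_0)$ with the following property. Let $P$ be any polynomial of degree $d\geq2$ with all roots in the closed unit disc. Let $0<\Delta\leq1$ be a lower bound for the distances between distinct zeros of $PP'$, and let $0<\epsilon\leq 1/2$. Run Redrawn BNQN from a uniformly random $z_0\in\D(0,2)$.

1) For every $0<\eta\leq1/2$, with probability at least $1-\eta$,
$$N_\epsilon\leq C\,d^2\log^4\frac{d}{\epsilon\Delta\eta}.$$

2) If the coefficients of $P$ are Gaussian integers of modulus at most $2^S$, then
$$\mathbb{E}N_\epsilon\leq C\,d^2\big(dS+d\log d+\log(1/\epsilon)\big)^4 .$$
\end{theorem}

For the original method, in which the parameters are chosen once, both statements are false.

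\begin{theorem}\label{Theorem2}
Let $\tau=1$ and $0<\gamma_0<1$. There are polynomials $P_n$ of degree $85$, with roots in the unit disc and Gaussian integer coefficients of $O(n)$ bits, having the following property. For every $K_0$ there is $c>0$ such that, for all large $n$ and all distinct $\delta_0,\delta_1,\delta_2\in[-K_0,K_0]$, BNQN applied to $P_n$ from a uniformly random $z_0\in\D(0,2)$ satisfies
$$\mathbb{P}\big(N_\epsilon\geq c\,3^{3n/4}\big)\geq c\,3^{-n/2},\qquad \epsilon=3^{-6n}.$$
In particular $\mathbb{E}N_\epsilon\geq c^2\,3^{n/4}$.
\end{theorem}

On the inputs $P_n$, Redrawn BNQN thus needs $O(n^4)$ iterations on average. If $\delta$ is drawn from the same law but only once, then $\delta\in[2,4]$ with probability at least $c/n$, and the average is at least $c\,3^{n/4}/n$. Both theorems count iterations in exact arithmetic. We do not claim that BNQN is faster than the best specialised root finders.

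We describe the main idea of Theorem \ref{Theorem1}. One real random parameter per step is a very degenerate noise. For example, if $P$ is real then the real axis is invariant for every $\delta$. However, near a saddle point the possible next iterates lie on a hyperbola, and this hyperbola can be followed to infinity, where $P$ is controlled by the centroid of its roots. We deduce that two consecutive steps spread the orbit over a two dimensional set, unless the orbit moves almost along a line through the centroid. An orbit changes direction when it passes a saddle point. Hence, with at most one exceptional saddle point, it is spread out either on its way in or on its way out. So the delays at successive saddle points cannot compound.

Theorem \ref{Theorem2} comes from a different mechanism. The orbit jumps back and forth between two places of almost equal height at which the Hessian is almost singular.

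{\bf Organisation of the paper:} Section 2 defines the algorithms and writes one step in complex notation. Section 3 proves Theorems \ref{Theorem1} and \ref{Theorem2}. Section 4 gives two consequences and some open questions.

\section{Algorithms}

For a real symmetric matrix $A$, let $|A|=\sqrt{A^2}$, and let $minsp(A)$ be the smallest eigenvalue of $|A|$. Take distinct real numbers $\delta_0,\delta_1,\delta_2$, and put $\kappa=\frac12\min_{i\neq j}|\delta_i-\delta_j|$. A step of BNQN for $f:\mathbb{R}^2\to\mathbb{R}$ fixes the critical points of $f$. At any other point $z$ it is defined as follows \cite{truong}.

\begin{enumerate}
\item Take the first $j$ such that $A=\nabla^2f(z)+\delta_j\|\nabla f(z)\|^\tau Id$ satisfies $minsp(A)\geq\kappa\|\nabla f(z)\|^\tau$. It exists by the pigeonhole principle.
\item Put $w=|A|^{-1}\nabla f(z)$ and $\widehat w=w/\max\{1,\|w\|\}$.
\item Take the first $\gamma$ among $\gamma_0,\gamma_0/3,\gamma_0/9,\ldots$ which satisfies Armijo's condition
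$$f(z-\gamma\widehat w)-f(z)\leq-\gamma\langle\widehat w,\nabla f(z)\rangle/3 .$$
\item The next point is $z'=z-\gamma\widehat w$.
\end{enumerate}

{\bf BNQN} uses the same $\delta_0,\delta_1,\delta_2$ at all steps.

{\bf Redrawn BNQN} has $\tau=1$. At each step it draws, independently of the past, a number $\delta\in[2,4d/\epsilon]$ whose logarithm is uniformly distributed, and it uses $(\delta_0,\delta_1,\delta_2)=(\delta,2\delta,3\delta)$. The density of $\delta$ is at most $1$. Since $\kappa=\delta/2\geq1$, we always have $\|w\|\leq1$ and $\widehat w=w$.

\begin{remark}
Only $\tau=1$ is of interest here. A step has length at most $\|\nabla f\|^{1-\tau}/\kappa$. For $P=z^d-1$ this is exponentially small in $d$ on $\{|z|\leq3/4\}$ if $\tau<1$, and on $\{|z|\geq5/4\}$ if $\tau>1$. From now on $\tau=1$. Multiplying $P$ by a constant then does not change the algorithm.
\end{remark}

Identify $\mathbb{R}^2$ with $\mathbb{C}$. For $f=|P|^2/2$ we have
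$$\nabla f=P\overline{P'},\qquad \nabla^2f\cdot v=|P'|^2v+P\overline{P''}\,\overline v .$$
We call every zero of $P'$ which is not a root of $P$ a {\bf saddle point}, whether or not it is degenerate. At a point where $PP'\neq0$, and for a shift $\sigma$ (one of the $\delta_j$), put
$$u=\frac{P'}{P},\quad g=\frac{\overline u}{|u|},\quad L=\frac{PP''}{P'^2},\quad \vartheta=\frac{\overline L}{|L|},\quad a=|u|+\sigma,\quad b=\Big|\frac{P''}{P'}\Big|,$$
with $\vartheta=1$ if $L=0$. Thus $g$ is the unit gradient. The functions $b^2$ and $b\vartheta=|u|\overline L$ are smooth, also where $b=0$.

The matrix $A/\|\nabla f\|$ sends $gv$ to $g(av+b\vartheta\overline v)$. It multiplies the orthogonal vectors $g(1\pm\vartheta)$ by its eigenvalues $a\pm b$. Hence, for $a>0$ and $a\neq b$, the vector $w$ equals
\begin{equation}\label{Eq1}
w_\sigma=\frac g2\Big(\frac{1+\vartheta}{a+b}+\frac{1-\vartheta}{|a-b|}\Big)=
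\begin{cases} g\,\dfrac{a-b\vartheta}{a^2-b^2}&\text{if }a>b,\\[3mm]
g\,\dfrac{a\vartheta-b}{a^2-b^2}&\text{if }a<b.\end{cases}
\end{equation}
We write $\Phi_{\sigma,\gamma}(z)=z-\gamma w_\sigma(z)$ and $h=\log|P|$. The function $h$ does not increase along an orbit.

\section{Theoretical results}

\subsection{Proof of Theorem \ref{Theorem1}}

We take $P$ monic and write $N=N_\epsilon$. The letters $c,C$ denote positive constants which depend only on $\gamma_0$ and may change from line to line. Put
$$\omega=(\epsilon\Delta\eta/d)^{C_0},\quad \Lambda=\log(1/\omega),\quad r_1=\omega^2,\quad r_2=\omega^{11},\quad r_3=\omega^{12}.$$
The exponent $C_0$ is chosen last, and no other constant depends on it. It is so large that the finitely many inequalities of the form $C(d\Lambda/\epsilon\Delta\eta)^C\leq1/\omega$ used below are true.

Along the orbit we have $|P|\leq3^d$, so there is always a root within distance $3$. Let $\Omega$ be the set of points which satisfy $|P|\leq3^d$, are at distance at least $\epsilon$ from all roots, and are not saddle points. A point of $\Omega$ is {\bf free} if it is at distance at least $r_3$ from all saddle points. A time $n<N$ is free if $z_n$ is free. Let $\Sigma$ be the set of values of $h$ at the saddle points.

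We need five lemmas. The first compares the progress of one step with the distance to the critical values. Using Koebe's theorem for this purpose goes back to Smale \cite{smale}.

\begin{lemma}\label{LemmaDescent}
Let $z\in\Omega$, and let $D$ be its distance to the zeros of $PP'$.

1) For every $\delta$, the line search at $z$ ends with $\gamma\geq cD/d$.

2) Let $M=\max\{2,|u(z)|\}$. If $M\leq\delta\leq2M$, then
$$h(z)-h(z')\geq c\max\big\{(D/3)^d,\ \min\{1,\dist(h(z),\Sigma)\}\big\}.$$
\end{lemma}

\begin{proof}
Call $\rho>0$ admissible if $\rho\leq3$, $\rho|u(z)|\leq1$, and $|P-P(z)|\leq4\rho|P'(z)|$ on $\D(z,\rho)$. In that case Cauchy's estimates give, on $\D(z,\rho/2)$,
$$|P|\leq5|P(z)|,\qquad |P'|\leq8|P'(z)|,\qquad |P''|\leq32|P'(z)|/\rho .$$
So $\|\nabla^2f\|\leq224\|\nabla f(z)\|/\rho$ on this disc. Let $\varphi$ be the angle between $w$ and $\nabla f(z)$. By Taylor's formula, Armijo's condition holds whenever
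\begin{equation}\label{Eq2}
\gamma|w|\leq\rho\cos\varphi/168 .
\end{equation}
Since $\langle w,\nabla f\rangle\geq minsp(A)|w|^2\geq\|\nabla f\|\,|w|^2$, we have $\cos\varphi\geq|w|$. Hence the line search ends with $\gamma\geq c\rho$.

Suppose that $M\leq\delta\leq2M$. Then $a\leq4\delta$ and $|a-b|\geq\delta/2$, so
$$a+b\leq|a-b|+2a\leq17|a-b| .$$
Therefore $\cos\varphi\geq1/17$. Also $\delta\leq12/\rho$, so $a+b\leq C/\rho$ and $|w|\geq c\rho$. By (\ref{Eq2}) the step has length at least $c\rho$. It lowers $f$ by at least $c\rho\|\nabla f\|=2c\rho|u|f$, and so it lowers $h$ by at least $c\rho|u|$.

It remains to exhibit two admissible radii. The first is $\rho=D/d$. Indeed $|u|\leq d/D$, and $|P'/P'(z)|\leq(1+1/d)^{d-1}<4$ on $\D(z,\rho)$. For this radius $\rho|u|\geq(D/3)^d$, because $|P'(z)|\geq dD^{d-1}$.

For the second, let $v$ be the minimum of $|P(z)-P(y)|$ over the zeros $y$ of $PP'$. Then
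$$\tfrac12\min\{1,\dist(h(z),\Sigma)\}\leq v/|P(z)|\leq1 .$$
If $v>0$, the branch of $P^{-1}$ sending $P(z)$ to $z$ is univalent on $\D(P(z),v)$. By Koebe's $1/4$ theorem its image contains $\D(z,\rho)$ with $\rho=v/(4|P'(z)|)$. This disc contains no root, so $\rho\leq3$. Thus $\rho$ is admissible, and $\rho|u|=v/(4|P(z)|)$.
\end{proof}

\begin{lemma}\label{LemmaFree}
With probability at least $1-\omega$ there are at most $T_0=Cd^2\Lambda^2$ free times.
\end{lemma}

\begin{proof}
Call a free time productive if $M\leq\delta\leq2M$. Since $|u|\leq d/\epsilon$ on $\Omega$, each free time is productive with conditional probability $\log2/\log(2d/\epsilon)\geq c/\Lambda$.

The function $\psi(y)=\max\{(r_3/3)^d,\min\{1,\dist(y,\Sigma)\}\}$ is $1$-Lipschitz. By Lemma \ref{LemmaDescent}, a productive step from height $h=y$ crosses an interval $[y-c\psi(y),y]$, with $c\leq 1$. The integral of $1/\psi$ over this interval is at least $c/2$. These intervals do not overlap, and they lie in $[d\log\epsilon-1,d\log3]$. As $\Sigma$ has fewer than $d$ elements, the integral of $1/\psi$ over this whole range is at most
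$$Cd\Lambda+2d\big(1+d\log(3/r_3)\big)\leq Cd^2\Lambda .$$
So there are at most $Cd^2\Lambda$ productive times. Chernoff's bound finishes the proof.
\end{proof}

Next we look near a saddle point $z^*$. Let $k-1$ be its multiplicity as a zero of $P'$, so that $2\leq k\leq d$. The algorithm commutes with translations and rotations. We may therefore use a coordinate in which $z^*=0$ and
$$u(z)=\lambda z^{k-1}U(z),\qquad \lambda>0,\quad U(0)=1 .$$
Put $\zeta=k\log z$ and $\alpha=\im\zeta$. Let $\alpha_0=c_0/d$, where $c_0=c_0(\gamma_0)$ is small. A point with $0<|z|\leq r_1$ is {\bf incoming} if $\dist(\alpha,2\pi\mathbb{Z})\leq\alpha_0$, and {\bf outgoing} if $\dist(\alpha,\pi+2\pi\mathbb{Z})\leq\alpha_0$. This gives $k$ incoming and $k$ outgoing sectors. They alternate, and the axes of adjacent sectors make an angle $\pi/k$.

The qualitative picture of stable and unstable curves at such points is due to Forn\ae ss, Hu and Truong \cite{fht}. We need estimates which are uniform in $P$, in $k$ and in the sequence of parameters.

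\begin{lemma}\label{LemmaLocal}
The following hold for every sequence of values of $\delta$ in $[2,4d/\epsilon]$.

1) If $0<|z|\leq r_1$, the step from $z$ has $\sigma=\delta$, $a<b$ and $\gamma=\gamma_0$. Moreover $c\leq|z'/z|\leq3$, $|\zeta'-\zeta|\leq C$ and $\det D\Phi_{\delta,\gamma_0}(z)\geq c$.

2) While an orbit stays in $\{0<|z|\leq r_1\}$, it goes through three phases, some of which may be empty. First it lies in one incoming sector, and $\re\zeta$ decreases. Then it lies in no sector, for at most $C\log d$ steps. Finally it lies in one outgoing sector, adjacent to the incoming one, and $\re\zeta$ increases by at least $\gamma_0/2$ at each step.

3) The points which are incoming and stay incoming for $T$ steps form a set of area at most $(1+\gamma_0/2)^{-T}$.

4) If $z$ is outgoing and $|z|\geq2r_3$, its orbit never enters $\D(0,r_3)$.
\end{lemma}

\begin{proof}
On $\D(0,\Delta/2)$ the functions $u$, $U'/U$ and $P''/P'-(k-1)/z$ are sums of at most $2d$ terms $\pm1/(z-y)$ with $|y|\geq\Delta$. Hence for $|z|\leq3r_1$ each of $U$, $P/P(0)$ and $zP''/((k-1)P')$ equals $1+O(\omega)$, and $a/b=O(\omega)$. In particular $b-a\geq\delta/2$, so $\sigma=\delta$. Up to factors $1+O(\omega)$ we obtain from (\ref{Eq1})
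\begin{equation}\label{Eq3}
g\simeq\frac{z}{|z|}e^{-i\alpha},\qquad \vartheta\simeq e^{i\alpha},\qquad b\simeq\frac{k-1}{|z|},\qquad w\simeq\frac{ze^{-i\alpha}}{k-1}.
\end{equation}
The first derivatives of these factors with respect to $\re\zeta$ and $\im\zeta$ are also $O(\omega)$.

1) Put $\lambda'=\lambda|P(0)|^2$, so that $\nabla f=\lambda'\overline z^{\,k-1}(1+O(\omega))$. For $0\leq t\leq1$ and $\xi=-te^{-i\alpha}$ we get
$$\langle\nabla f(z-tw),w\rangle=\frac{\lambda'|z|^k}{k-1}\Big(\re\Big(1+\frac{\xi}{k-1}\Big)^{k-1}+O(\omega)\Big).$$
The power equals $1+\xi+\beta\xi^2$ with $0\leq\beta\leq1/2$, up to an error of at most $e^t-1-t-t^2/2\leq t^3/4$.

We claim that $\re(\xi+\beta\xi^2)\geq-t$. This is clear if $\cos2\alpha\geq0$. Otherwise, with $x=|\cos\alpha|$, the left side is at least $-t(x+\frac12-x^2)\geq-3t/4$.

So the real part of the power is at least $1-t-t^3/4$, and its mean over $[0,\gamma_0]$ is at least $7/16>1/3$. Hence $\gamma_0$ satisfies Armijo's condition.

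Put $p=\gamma_0/(k-1)$. Then $1-p\geq1-\gamma_0$ and $\gamma_0\leq kp/(1+p)\leq kp\leq2$. In the $C^1$ sense the step is
\begin{equation}\label{Eq4}
\zeta'=\zeta+F(\alpha)+O(\omega),\qquad F(\alpha)=k\log(1-pe^{-i\alpha}),
\end{equation}
and $F,F',F''$ are bounded by $C$. We have
\begin{equation}\label{Eq5}
1+\im F'(\alpha)\geq1-\frac{kp}{1+p}=\frac{1-\gamma_0}{1+p}.
\end{equation}
The Jacobian in the variable $z$ is $|z'/z|^2(1+\im F'+O(\omega))$. This proves 1).

2) By (\ref{Eq5}), $\alpha\mapsto\alpha+\im F(\alpha)$ is increasing. It is odd and fixes the multiples of $\pi$. On $[0,\pi]$,
$$\im F(\alpha)\geq\frac{kp\sin\alpha}{1+p}\geq\gamma_0\sin\alpha .$$
The error in (\ref{Eq4}) is much smaller than $\gamma_0\alpha_0$. Therefore:
\begin{itemize}
\item if $|\alpha|\leq\alpha_0$, then $|\alpha'|\leq C\alpha_0<\pi/2$;
\item if $\alpha_0\leq\alpha\leq\pi-\alpha_0$, then $\alpha+\frac12\gamma_0\sin\alpha\leq\alpha'\leq\pi+\alpha_0$;
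\item if $|\alpha-\pi|\leq\alpha_0$, then $|\alpha'-\pi|\leq\alpha_0$.
\end{itemize}
The case of negative $\alpha$ is symmetric. The middle phase lasts at most $C\log(1/\alpha_0)\leq C\log d$ steps. Finally $\re F(0)\leq-\gamma_0$ and $\re F(\pi)\geq\gamma_0$, which gives the claims on $\re\zeta$ when $c_0$ is small.

3) In the variable $\zeta$ an incoming sector is a convex half strip. On it, the derivative of (\ref{Eq4}) is $\mathrm{diag}(1,1+\frac{kp}{1-p})+O(\alpha_0)$. Take two points of the half strip whose difference $x+iy$ has $|x|\leq|y|$. If $c_0$ is small, the difference $x'+iy'$ of their images satisfies
$$|x'|\leq(1+\gamma_0/2)|y|\leq|y'| .$$
So two points on one vertical segment which both stay for $T$ steps are within $2\alpha_0(1+\gamma_0/2)^{-T}$ of each other. Now integrate in polar coordinates.

4) Integrating $\nabla f$ along a radius gives $f(z)-f(0)=\lambda'|z|^k(\cos\alpha+O(\omega))/k$. So $f(z)$ is smaller than the infimum of $f$ on $\D(0,r_3)$.
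\end{proof}

To use part 3) we must bound the density of the law of $z_n$. A step from $z$ is {\bf regular} if the chosen $\sigma,\gamma$ satisfy $|\det D\Phi_{\sigma,\gamma}(z)|\geq\omega^{128}$. It is a {\bf jump} if $|z-z^*|>r_1$ and $|z'-z^*|<r_2$ for some saddle point $z^*$.

We will use Milnor's theorem \cite{milnor}: a real algebraic set in $\mathbb{R}^l$ defined by equations of degree at most $q$ has at most $q(2q-1)^{l-1}$ connected components.

\begin{lemma}\label{LemmaDensity}
1) For each $z\in\Omega$, with probability at least $1-\omega^2$ the step from $z$ is regular and is not a jump.

2) For each Borel set $E$,
$$\int_\Omega\mathbb{P}(\text{the step from $z$ is regular and }z'\in E)\,dz\leq\omega^{-129}\,\mathrm{area}(E).$$
\end{lemma}

\begin{proof}
By Lemma \ref{LemmaDescent} at free points, and Lemma \ref{LemmaLocal} at the others, only the first $C\Lambda$ values of $\gamma$ ever occur on $\Omega$.

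1) If $z$ is within $r_1$ of a saddle point, then by Lemma \ref{LemmaLocal} the step is regular, and it is too short to come near another saddle point. So assume that $z$ is farther than $r_1$ from all of them. Then $a+b\leq\omega^{-3}$ for all possible $\sigma$.

Fix $\gamma$ and one of the two formulas in (\ref{Eq1}). The entries of $Dw_\sigma(z)$ are polynomials in $\sigma$ of degree at most $3$, divided by $(a^2-b^2)^2$. Hence
$$(a^2-b^2)^4\det D\Phi_{\sigma,\gamma}(z)$$
is a monic polynomial of degree $8$ in $\sigma$. If $\sigma$ is at distance at least $\omega^3$ from its zeros, the determinant has modulus at least $\omega^{48}$. Summing over $\gamma$, over the two formulas and over $\sigma=\delta,2\delta,3\delta$, the step is irregular with probability at most $C\Lambda\omega^3$.

Since $|w|\leq1$, a jump requires $\gamma\geq r_1/2$. Choose the sign so that $|1\pm\vartheta|\geq\sqrt2$. The component of $\gamma w_\sigma$ along $g(1\pm\vartheta)$ is $\gamma|1\pm\vartheta|/(2|a\pm b|)$. As a function of $\sigma$ it has at most two intervals of monotonicity, and its derivative has modulus at least $c\omega^8$. So the values of $\sigma$ for which $\Phi_{\sigma,\gamma}(z)$ lies in a given disc of radius $r_2$ have measure at most $C\omega^3$. Thus a jump has probability at most $Cd\Lambda\omega^3$.

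2) Fix $\sigma,\gamma$ and a point $y$. Consider the equations
\begin{equation}\label{Eq6}
t^2=\|\nabla f(z)\|^2,\qquad B^2=(\nabla^2f(z)+\sigma t\,Id)^2,\qquad B(z-y)=\gamma\nabla f(z),
\end{equation}
in the unknowns $z\in\mathbb{R}^2$, $t\in\mathbb{R}$ and a symmetric matrix $B$. There are $6$ unknowns, and the degrees are at most $4d$. The conditions that $t>0$ and that $B$ is positive definite are open, and under them (\ref{Eq6}) determines $t,B$ from $z$ and says that $\Phi_{\sigma,\gamma}(z)=y$. So each preimage of $y$ with nonzero Jacobian gives an isolated solution, and there are at most $(8d)^6$ such preimages.

By the area formula, for each fixed $\delta$ the points whose step is regular and ends in $E$ have area at most $C\Lambda(8d)^6\omega^{-128}\,\mathrm{area}(E)$. Average over $\delta$.
\end{proof}

Lemma \ref{LemmaDensity} lets the density grow exponentially with time. Used alone, it would allow each saddle point to multiply the elapsed time by $C\Lambda$. The next lemma resets the density, and is the key to the proof.

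Let $m$ be the centroid of the roots of $P$, counted with multiplicity. It is also the centroid of the zeros of $P'$. A saddle point in $\D(m,\Delta/2)$ is called {\bf central}; there is at most one. A sector at a non-central saddle point $z^*$ is {\bf oblique} if the line containing its axis makes an angle at least $\pi/(2k)$ with the line through $z^*$ and $m$. At a non-central saddle point,
\begin{equation}\label{Eq7}
\text{at least one of any two adjacent sectors is oblique.}
\end{equation}
A point $z$ is oblique if it lies in an oblique sector and $r_3\leq|z-z^*|\leq\omega r_1$.

\begin{lemma}\label{LemmaReset}
Let $z$ be oblique. Let $z',z''$ be its next two iterates, obtained with parameters $\delta,\tilde\delta$. There is an event $\mathcal{G}$, determined by $z,\delta,\tilde\delta$ and of probability at least $1-\omega^2$, such that for all Borel sets $E$
$$\mathbb{P}(\mathcal{G}\text{ and }z''\in E)\leq\omega^{-Cd}\,\mathrm{area}(E).$$
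\end{lemma}

\begin{proof}
Both steps are covered by Lemma \ref{LemmaLocal}. We bound from below the Jacobian $J$ of the map $(\delta,\tilde\delta)\mapsto z''$.

\emph{Step 1: the first step moves along a hyperbola.} Use the upper sign if $z$ is incoming and the lower sign if it is outgoing. Put $t=b/(b\pm a)$. Then $t=1+O(\omega)$ and $|dt/d\delta|\geq1/(2b)\geq\omega^{13}$. By (\ref{Eq1}),
$$z'=Z(t):=z+Vt+V^*\frac{t}{2t-1},\qquad V=-\frac{\gamma_0g(1\pm\vartheta)}{2b},\quad V^*=-\frac{\gamma_0g(1\mp\vartheta)}{2b}.$$
Here $V,V^*$ do not depend on $\delta$, and $|V|\geq\omega^{13}$. We regard $Z$ as a rational function on the whole real line. As $t\to\infty$,
$$Z=Vt+Y+O(1/t),\qquad \dot Z=V+O(1/t^2),\qquad Y=z+V^*/2 .$$

By (\ref{Eq3}), the asymptote $Y+\mathbb{R}V$ passes within $r_1$ of $z^*$, and it makes an angle at most $\alpha_0$ with the axis of the sector. So it makes an angle at least $1/d$ with the line through $z^*$ and $m$. Its distance from $m$ is therefore
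\begin{equation}\label{Eq8}
|V|\,\Big|\im\frac{Y-m}{V}\Big|\geq\frac\Delta2\sin\frac1d-r_1\geq\omega .
\end{equation}

\emph{Step 2: the argument of $P'$ varies along the hyperbola.} Define
$$G(t)=\im\big(\dot Z\,P''(Z)\,\overline{P'(Z)}\big)=|P'(Z)|^2\,\im\Big(\dot Z\,\frac{P''(Z)}{P'(Z)}\Big).$$
Then $(2t-1)^{2d-1}G(t)$ is a real polynomial. Since $m$ is the centroid of the zeros of $P'$, we have $P''(y)/P'(y)=(d-1)/(y-m)+O(|y|^{-3})$ at infinity. Also
$$\frac{\dot Z}{Z-m}=\frac1t-\frac{Y-m}{V}\,\frac1{t^2}+O(t^{-3}).$$
These expansions serve only to identify a leading coefficient, so no uniformity is needed in them. They give
$$G(t)\sim-d^2(d-1)|V|^{2d-2}\,\im\Big(\frac{Y-m}{V}\Big)\,t^{2d-4}\qquad(t\to\infty).$$
By (\ref{Eq8}), our polynomial has degree $4d-5$, and its leading coefficient has modulus at least $\omega^{Cd}$. With probability at least $1-8d\omega^3$, the random number $t$ is at distance at least $\omega^{16}$ from all its complex zeros. In that case $|G(t)|\geq\omega^{Cd}$.

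\emph{Step 3: the second step.} Fix such a $\delta$. Now let $a,b,g,\vartheta$ refer to the point $z'$ and the shift $\tilde\delta$. The columns of the Jacobian matrix are
$$D\Phi_{\tilde\delta,\gamma_0}(z')\,\dot Z\,\frac{dt}{d\delta}\qquad\text{and}\qquad-\gamma_0\,\partial_{\tilde\delta}w_{\tilde\delta}(z').$$
By the second formula in (\ref{Eq1}), both are rational in $\tilde\delta$, with denominator $(a^2-b^2)^2$. As $\tilde\delta\to\infty$ in these rational functions, the first tends to $\dot Z\,dt/d\delta$, and the second is asymptotic to $\gamma_0g\vartheta/\tilde\delta^2$.

The unit vector $g\vartheta$ has the direction of $P'(z')/P''(z')$. Hence $(a^2-b^2)^4J$ is a polynomial of degree $6$ in $\tilde\delta$, and its leading coefficient has modulus
$$\gamma_0\,\Big|\frac{dt}{d\delta}\Big|\,\frac{|G(t)|}{|P'(z')P''(z')|}\geq\omega^{Cd}.$$
Here we used $|P'(z')P''(z')|\leq d^39^d$, which follows from the Gauss--Lucas theorem. With probability at least $1-12\omega^3$, the number $\tilde\delta$ is at distance at least $\omega^3$ from the zeros of this polynomial. Since $a<b\leq\omega^{-13}$, we then have $|J|\geq\omega^{Cd}$. Let $\mathcal{G}$ be the event that this last inequality holds.

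\emph{Step 4: counting preimages.} Write (\ref{Eq6}) for both steps, with $z$ and $z''$ given. The unknowns are $\delta,\tilde\delta,z',\|\nabla f(z')\|$ and two symmetric matrices, $11$ real numbers in all. So each value of $z''$ comes from at most $(8d)^{11}$ pairs $(\delta,\tilde\delta)$ with $J\neq0$. The pair has density at most $1$, and the area formula gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem1}]
1) Put $H=\lfloor1/\omega\rfloor$ and $N'=\min\{N,H\}$.

\emph{Step 1: discarding unlikely events.} By Lemmas \ref{LemmaFree}, \ref{LemmaDensity} and \ref{LemmaReset}, the following hold with probability at least $1-4\omega$.

(a) There are at most $T_0$ free times.

(b) The point $z_0$ is farther than $r_1$ from all saddle points. The steps at times $n<N'$ are regular and are not jumps.

(c) Whenever $n<H$ and $z_n$ is oblique, the event $\mathcal{G}$ of Lemma \ref{LemmaReset} occurs.

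For (b), note that the orbit can land exactly on a saddle point only by a jump. So it stays in $\Omega$ until time $N$ or until the first jump.

For $1\leq n<H$, let $\mathcal{E}_{0,n}$ be the event that the steps at times $0,\ldots,n-1$ start in $\Omega$ and are regular. For $o\geq1$ and $o+2\leq n<H$, let $\mathcal{E}_{o,n}$ be the event that $z_o$ is oblique, that the corresponding $\mathcal{G}$ occurs, and that the steps at times $o+2,\ldots,n-1$ start in $\Omega$ and are regular. Lemmas \ref{LemmaDensity} and \ref{LemmaReset} give, by induction on $n$,
$$\mathbb{P}(\mathcal{E}_{o,n}\text{ and }z_n\in E)\leq\omega^{-C(d+n-o)}\,\mathrm{area}(E).$$
The parameters used from time $n$ on are independent of $\mathcal{E}_{o,n}$ and $z_n$. Condition on them and apply Lemma \ref{LemmaLocal}, part 3). The probability that $\mathcal{E}_{o,n}$ occurs and $z_n,\ldots,z_{n+T}$ are all incoming is then at most
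$$d\,\omega^{-C(d+n-o)}(1+\gamma_0/2)^{-T}.$$
This is at most $\omega^3$ once $T\geq C\Lambda(d+n-o)$, with a larger $C$. There are at most $H^2$ pairs $(o,n)$. So with probability at least $1-5\omega\geq1-\eta$ we have (a), (b), (c) and also:

(d) Whenever $\mathcal{E}_{o,n}$ occurs, at most $C\Lambda(d+n-o)$ consecutive iterates starting with $z_n$ are incoming.

Assume (a)--(d) from now on.

\emph{Step 2: passages.} Let $z^*$ be a saddle point such that the orbit enters $\D(z^*,r_3)$ before time $N'$, for the first time at $n^*$. Let $n$ be the last time before $n^*$ with $|z_n-z^*|\geq r_2$. There are no jumps, so $|z_n-z^*|\leq r_1$. By Lemma \ref{LemmaLocal} we then have $|z_n-z^*|\leq Cr_2$.

By the same lemma, once the orbit is past its incoming phase, its distance to $z^*$ can decrease by at most a factor $d^C$ before it leaves the disc of radius $r_1$. Since $r_2/r_3=1/\omega$, the points $z_n,z_{n+1},z_{n+2}$ are incoming, and $n+2<n^*$. The incoming phase is finite, by (d) with $o=0$.

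Let $n'$ be the first time after $n^*$ at which the orbit is outgoing and at distance at least $2r_3$ from $z^*$. Then $|z_{n'}-z^*|\leq d^Cr_3$. We call $[n,n')$ the {\bf passage} of $z^*$. By Lemma \ref{LemmaLocal}, part 4), the orbit does not return to $\D(z^*,r_3)$. Thus every time before $N'$ is free or belongs to a passage.

The points $z_n$ and $z_{n'}$ lie in adjacent sectors. By (\ref{Eq7}),
\begin{equation}\label{Eq9}
\text{$z_n$ or $z_{n'}$ is oblique, unless $z^*$ is central.}
\end{equation}

Suppose the passage contains $I$ incoming iterates. Then $\re\zeta$ falls by at most $C(I+\log d)$ before the outgoing phase, and afterwards it rises by at least $\gamma_0/2$ at each step. Hence
\begin{equation}\label{Eq10}
n'-n\leq C(I+\log d).
\end{equation}

\emph{Step 3: adding the lengths.} There are fewer than $d$ passages, and they are disjoint. List them in order as $[n_i,n_i')$. Put $v_i=n_i'-n_i$ and $\ell_i=n_i-n_{i-1}'$, where $n_0'=0$ and $\ell_0=0$. The gaps between passages consist of free times, so $\sum\ell_i\leq T_0$.

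Mark the time $0$, and mark those times $n_i,n_i'$ at which the orbit is oblique. Let $o_i$ be the last marked time not exceeding $n_i$. By (b) and (c), the event $\mathcal{E}_{o_i,n_i+2}$ occurs. So (d) and (\ref{Eq10}) give
\begin{equation}\label{Eq11}
v_i\leq K(d+n_i-o_i),\qquad K=C\Lambda .
\end{equation}
Consider the passages $j<i$ with $n_j\geq o_i$. All of them have $o_j=o_i$. By (\ref{Eq9}), each of them either begins at $o_i$ or belongs to the central saddle point. So there are at most two.
\begin{itemize}
\item If there is none, then $n_i-o_i\leq\ell_i$.
\item If there is one, then $v_{i-1}\leq K(d+\ell_{i-1})$ and $n_i-o_i\leq\ell_{i-1}+v_{i-1}+\ell_i$.
\item If there are two, the first begins at $o_i$. Then $v_{i-2}\leq Kd$, $v_{i-1}\leq K(d+Kd+\ell_{i-1})$, and $n_i-o_i=v_{i-2}+\ell_{i-1}+v_{i-1}+\ell_i$.
\end{itemize}
In all three cases (\ref{Eq11}) gives $v_i\leq C\Lambda^3d+C\Lambda^2(\ell_{i-1}+\ell_i)$. Therefore
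$$N'\leq T_0+\sum v_i\leq Cd^2\Lambda^3+C\Lambda^2T_0\leq Cd^2\Lambda^4<H .$$
So $N=N'\leq Cd^2\Lambda^4$, which proves 1).

2) Integrating the tail bound in 1) gives $\mathbb{E}N\leq Cd^2\log^4(d/\epsilon\Delta)$. Mahler \cite{mahler} proved that the roots of a squarefree polynomial $R$ of degree $l\geq2$ are at mutual distances at least
$$l^{-(l+2)/2}\,|\mathrm{disc}\,R|^{1/2}\,\mathcal{M}(R)^{1-l},$$
where $\mathcal{M}$ is the Mahler measure. Apply this to the primitive squarefree part $R$ of $PP'$ in $\mathbb{Z}[i][z]$. (If $R$ is linear, take $\Delta=1$.) Here $l<2d$, $|\mathrm{disc}\,R|\geq1$ and $\mathcal{M}(R)\leq\mathcal{M}(PP')\leq d(d+1)4^S$. So we can take $\log(1/\Delta)\leq Cd(S+\log d)$.
\end{proof}

\subsection{Proof of Theorem \ref{Theorem2}}

In this subsection $k=17$. We first construct a polynomial which imitates the exponential function at two points of equal height.

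\begin{lemma}\label{LemmaQ}
There are $T>0$ and a monic polynomial $Q$ of degree $5k=85$, with positive coefficients, such that:

1) $|Q(iT)|=Q(0)$, and $Q(y+\xi)=Q(y)e^\xi+O(\xi^{k+1})$ for $y=0$ and $y=iT$;

2) $|Q(z)|\geq3Q(0)$ for $|z|\geq1.9\,T$;

3) $0<QQ''/Q'^2<1$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
For $T>0$ and $3/2\leq\beta\leq3$, put
$$W(z)=\big(z(z^2+T^2)(z^2+\beta T^2)\big)^k,\qquad Q(z)=\sum_{j\geq0}W^{(j)}(z)=\int_0^\infty e^{-t}W(z+t)\,dt .$$
Then $(e^{-z}Q)'=-e^{-z}W$, which gives the expansions in 1). As $T\to\infty$, uniformly in $\beta$,
$$T^{-4k}Q(0)\to k!\,\beta^k,\qquad T^{-4k}|Q(iT)|\to k!\,(2\beta-2)^k .$$
The first limit is the larger one for $\beta=3/2$ and the smaller one for $\beta=3$. So for each large $T$ there is $\beta$ with $|Q(iT)|=Q(0)$.

If $|z|\geq1.9\,T$, all zeros of $W$ are at distance at least $T/10$ from $z$. For large $T$ this gives $|Q(z)|\geq|W(z)|/2\geq(T/10)^{5k}/2\geq3Q(0)$.

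For $x,q>0$ we have $(\log(x^2+q))''\leq1/(4x^2)$, since $(q-3x^2)^2\geq0$. Hence $(\log W)''<0$ on $(0,\infty)$. So $W(x+t)/W(x)$ has negative derivative in $x$ for each $t>0$. The same is then true of $Q/W$, and of $Q'/Q=1-W/Q$. This proves 3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem2}]
Constants may now depend on $Q,\gamma_0,K_0$, but not on $n$, which is large. Put
$$\mu=3^{-n},\qquad r=\mu^{1/4},\qquad \rho=\mu^5,\qquad y_+=0,\qquad y_-=iT .$$

\emph{Step 1: the polynomials.} Define
$$s_\pm(\xi)=\pm i\mu^2+\mu^3\frac{\gamma_0}{2T}\Big(1\mp\frac{i\xi}{T}\Big),\qquad \nu_\pm(\xi)=1+\int_0^\xi s_\pm .$$
The $k$-jet of $Q(y_\pm)\exp\int_0^\xi(1/\nu_\pm)$ at $\xi=0$ is within $O(\mu^2)$ of the $k$-jet of $Q$ at $y_\pm$. By Hermite interpolation we can add to $Q$ a polynomial of degree at most $2k+1$, with coefficients $O(\mu^2)$, so that the sum has exactly these two jets. Round its coefficients to $\mu^4\mathbb{Z}[i]$, and call the result $R$.

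From now on $f,h,L$ refer to $R$, and $\nu=R/R'$. Note that $\nu'=1-L$ and $r^{k-1}=\mu^4$. So at $y_\pm+\xi$, for $|\xi|\leq2r$,
\begin{equation}\label{Eq12}
1-L=s_\pm(\xi)+O(\mu^4),\qquad \nu=1+O(\mu^2),\qquad h=h(0)+\re\xi+O(\mu^2).
\end{equation}
Also $|R(z)|\geq2|R(0)|$ for $|z|\geq1.9\,T$.

Let $P_n(z)=\mu^{-4}R(z/\rho)$. Its coefficients are Gaussian integers of $O(n)$ bits, and its roots lie in the unit disc. It does not depend on the $\delta_j$.

In the variable $\zeta=z/\rho$, BNQN for $P_n$ becomes BNQN for $R$ with parameters $\rho\delta_j$, except that $w$ is truncated at length $1/\rho$ instead of $1$. When $j=0$ and $a>b$, formula (\ref{Eq1}) reads
\begin{equation}\label{Eq13}
w=\nu\,\frac{a_1-\overline L}{a_1^2-|L|^2},\qquad a_1=1+\rho\delta_0|\nu| .
\end{equation}

\emph{Step 2: the trap.} Let $\zeta=y_\pm+x+iy$ with $|x|,|y|\leq r$. Put $\chi=\gamma_0\mu^3(1\pm y/T)/T$. By (\ref{Eq12}),
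$$a_1-\overline L=\chi/2\mp i\mu^2+O(\mu^4),\qquad a_1^2-|L|^2=\chi+O(\mu^4).$$
Thus $a-b\geq c\mu^3>\kappa\rho$, and $j=0$ is selected. We have $|w|=O(1/\mu)$, so there is no truncation. Moreover $\re(w/\nu)=1/2+O(\mu)$, and
$$\re(\gamma_0\mu w)=\frac{\gamma_0\mu}{2}+O(\mu^2),\qquad \im(\gamma_0\mu w)=\mp\frac{T}{1\pm y/T}+O(\mu).$$
So the trial point for $\gamma=\gamma_0\mu=\gamma_03^{-n}$ is $y_\mp+x'+iy'$, where
$$x'=x-\gamma_0\mu/2+O(\mu^2),\qquad y'=O(r^2).$$
By (\ref{Eq12}), at this point $f$ has dropped by $\gamma_0\mu f(\zeta)(1+O(\mu))$. On the other hand
$$\langle w,\nabla f(\zeta)\rangle=2f(\zeta)\re(w/\nu)=f(\zeta)(1+O(\mu)).$$
Hence Armijo's condition holds there.

The earlier trial points are $y_\pm\pm i3^lT(1+o(1))$ with $l\geq1$, where the error is uniform in $l$. They have modulus at least $1.9\,T$, so they are rejected. Therefore the step goes to $y_\mp+x'+iy'$.

It follows that an orbit which enters $\D(0,r/2)$ alternates between the two squares for at least $\lfloor r/(2\mu)\rfloor$ steps. Up to the end of this period $|R|\geq|R(0)|/2$, by the descent property. So the orbit stays at distance at least $c$ from the roots of $R$. In the variable $z$ this distance is at least $c\rho>\mu^6=\epsilon$. Hence $N_\epsilon\geq c\mu^{-3/4}$ for such an orbit.

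\emph{Step 3: reaching the trap along the real axis.} On $[0,\infty)$ put $\phi=Q^2/2$ and $\Psi=x-\gamma_0\phi'/\phi''$. The function $\Psi$ is continuous, satisfies $\Psi(x)<x$, and tends to $\infty$ with $x$. So there are $0=x_0<x_1<\cdots$ with $\Psi(x_{l+1})=x_l$. They tend to $\infty$, because $\Psi$ has no fixed point.

Let $l\geq1$. By Lemma \ref{LemmaQ}, part 3), the Hessian of $|Q|^2/2$ at $x_l$ is positive definite. By symmetry the Newton vector there is $\phi'/\phi''$. Since $\phi''$ is increasing,
$$\phi(x_{l-1})-\phi(x_l)\leq-(1-\gamma_0/2)(x_l-x_{l-1})\phi'(x_l).$$
So Armijo's condition holds strictly for $\gamma=\gamma_0$.

These conditions are open. For fixed $l$ and large $n$, the first $l$ steps for $R$ therefore define, on a fixed neighbourhood of $x_l$, a map with bounded derivative. It sends $x_l$ to a point of modulus $O(\mu^2)$. Hence it sends a disc $\D(x_l,c_lr)$ into $\D(0,r/2)$, where $c_l>0$ does not depend on $n$.

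\emph{Step 4: coming from far away.} Let $K$ be a large constant, and consider the annulus $K\leq|\zeta|\leq1/(K\rho)$. There $R/\zeta^{85}$, $\nu/\zeta$ and $L$ are uniformly bounded holomorphic functions of $1/\zeta$. Their values at $1/\zeta=0$ are $1$, $1/85$ and $84/85$. By (\ref{Eq13}), $w/\zeta$ is a smooth function of $(1/\zeta,\rho|\zeta|)$, equal to $1/169$ at the origin.

For large $K$ we have $a-b\geq1/(2|\zeta|)\geq\kappa\rho$, so $j=0$ is selected. There is no truncation. The value $\gamma_0$ is accepted, since for the polynomial $\zeta^{85}$ with zero shift it satisfies Armijo's condition strictly, as in Step 3. Thus the step is
$$\log\zeta\mapsto\log\zeta+\log(1-\gamma_0/169)+E,\qquad |E|+\|DE\|\leq C\big(|\zeta|^{-1}+\rho|\zeta|\big),$$
where the derivative is taken with respect to $\log\zeta$.

Fix $l$ with $x_l\geq2K$. By the contraction principle, $\zeta_0=x_l$ has successive preimages $\zeta_1,\zeta_2,\ldots$ with $1+c\leq|\zeta_{i+1}/\zeta_i|\leq2$. Stop at the first $I$ with $|\zeta_I|\geq1/(8K\rho)$. The sum $\sum_{i\leq I}(|\zeta_i|^{-1}+\rho|\zeta_i|)$ is bounded independently of $n$. So is, therefore, the product of the Lipschitz constants of the steps on small discs of fixed radius around the points $\log\zeta_i$.

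Hence a disc of radius $cr$ around $\log\zeta_I$ is carried into $\D(x_l,c_lr)$ in $I$ steps. In the variable $z$ it contains a disc of radius $cr$, with a smaller $c$, inside $\D(0,2)$. The initial point lies in that disc with probability at least $cr^2=c\,3^{-n/2}$. Steps 2 and 3 then give $N_\epsilon\geq c\,3^{3n/4}$.
\end{proof}

\section{Extensions and Conclusions}

\subsection{Some further extensions}

The failure probability enters Theorem \ref{Theorem1} only through its logarithm. So the random choices can be made once for all inputs, by the counting argument of Adleman \cite{adleman}. Write the parameter of the $n$-th step as $\delta=2(2d/\epsilon)^{U_n}$, with $U_n\in[0,1]$.

\begin{corollary}
For almost every $z_0\in\D(0,2)$ and almost every sequence $(U_n)$, there is a constant $C'$ with the following property. Let $S$ be an integer, and let $P\in\mathbb{Z}[i][z]$ have degree $2\leq d\leq S$, coefficients of modulus at most $2^S$, and roots in the closed unit disc. Then $N_\epsilon\leq C'S^{10}$ for $\epsilon=2^{-S}$.
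\end{corollary}

\begin{proof}
There are at most $2^{C_1S^2}$ such polynomials, for an absolute constant $C_1$. For each of them we can take $\log(1/\Delta)\leq CS^2$. Apply Theorem \ref{Theorem1} with $\eta=2^{-C_1S^2-S}$. By the Borel--Cantelli lemma, almost surely the bound $CS^{10}$ fails for only finitely many pairs $(P,S)$. For these pairs $N_\epsilon$ is almost surely finite.
\end{proof}

The dependence on $\Delta$ can be removed by rounding the input. Let $P$ be any monic complex polynomial with roots in $\D(0,1/2)$. Round its other coefficients to $2^{-q}\mathbb{Z}[i]$, with errors less than $\epsilon^d/d$ and $q=O(d\log(1/\epsilon))$. At a root $z$ of the rounded polynomial we have $|P(z)|<\epsilon^d\max\{1,|z|\}^d$. This forces $|z|<1$, and then $z$ is within $\epsilon$ of a root of $P$. By Theorem \ref{Theorem1}, Redrawn BNQN applied to the rounded polynomial comes within $2\epsilon$ of a root of $P$ in an expected number of iterations which is polynomial in $d$ and $\log(1/\epsilon)$ alone.

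\subsection{Conclusions}

For complex polynomials in one variable, the expected running time of BNQN depends on whether its parameters are redrawn. With the log-uniform law it is polynomial in the length of the input. With parameters chosen once it can be exponential.

{\bf Future theoretical considerations:} The lower bound in Theorem \ref{Theorem2} is produced by a small set of initial points, and so it leaves the first question below open. The second arises because our proof uses the wide range of $\delta$ only in Lemma \ref{LemmaFree}.

{\bf Question 1.} With fixed parameters and $\tau=1$, is the median of $N_\epsilon$ polynomial in the length of the input?

{\bf Question 2.} Does a polynomial bound still hold if $\delta$ is redrawn from a fixed bounded interval?

\end{document}
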